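# On Functional Equivalence of Mixture-of-Experts Architectures: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional equivalence is the question of which parameter settings of a neural network compute the same function. For Mixture-of-Experts (MoE) architectures with ReLU experts, Tran, Trinh, Bui and Nguyen showed that, under explicit nondegeneracy assumptions, the function determines the gate and the experts up to a permutation and a common translation of the gating scores. We give a short, self-contained proof of this result for both dense and sparse gating. In the dense case, one comparison of lowest exponents recovers the number of experts, the gating vectors, the biases and the experts together. It needs no complex analysis and no induction over the experts. In the sparse case, the matching of experts is read off from the gap between the two highest scores. The dense argument also works under strictly weaker assumptions.

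## 1 Introduction

A Mixture-of-Experts averages several networks, called experts, with weights supplied by a softmax gate [2, 8]. Its output does not change if the experts are reordered or if one affine function is added to all gating scores. Whether the gate has any other symmetry matters whenever two trained models are to be aligned in weight space.

**Functional Equivalence.** In their study of linear mode connectivity, Tran, Trinh, Bui and Nguyen [9, Theorems 4.1 and 4.2] showed that a nondegenerate gate has no other symmetry. Theirs is the only earlier proof we know. For dense gating, it clears denominators, continues the resulting identity to $\mathbb C^d$, and applies a lemma on linear independence in the field of meromorphic functions. An induction with three cases then matches the gating vectors. Three further arguments match the number of experts, the expert functions and the biases. For sparse gating, it applies the dense theorem locally and reconciles the local matchings through linear relations among the gating vectors.

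**Statistical Identifiability.** Related results concern probabilistic MoE models [1, 3, 6], recently including Top-$k$ models with matchings that may vary between routing regions [5]. There one is given a whole conditional density, which carries more information than the averaged output. Identifiability of the averaged output is studied in [4] under linear independence hypotheses on the expert family. Distinct ReLU networks can be linearly dependent, so these results do not cover the theorems of [9].

**Contribution.** We reprove both theorems of [9] without using any of its lemmas.

1. In Section 3, we state the theorems, explain how one assumption of [9] has to be read, and record the weaker assumptions that our argument needs.
2. In Appendix A, we prove the dense theorem. We write the two models, after a normalization, as $N/Z=N'/Z'$ and compare lowest exponents in
$$(N-N')\,Z=N\,(Z-Z').$$
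This comparison replaces the induction of [9] and all three arguments that follow it.
3. In Appendix B, we prove the sparse theorem. The two models have the same gap between their two highest scores. The connected components of the set where this gap is positive give the global matching of experts.

Section 2 fixes the notation.

## 2 Preliminaries

### 2.1 Mixture-of-Experts Architectures

**Expert.** Call a map on an open set $U\subseteq\mathbb R^d$ *piecewise affine* if it is continuous and is affine near each point of a dense open subset of $U$. Finite intersections of dense open sets are dense and open, so these maps form a vector space. If a scalar function $h$ is affine on a ball, then $\max(h,0)$ is locally affine on that ball outside at most one hyperplane. Hence every feedforward ReLU network is piecewise affine. An *expert* is such a network $\mathcal E(\cdot;\theta)\colon\mathbb R^d\to\mathbb R^d$, and we use no other property of it.

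**Dense gating.** A model with $n$ experts is a tuple $\phi=(W_i,b_i,\theta_i)_{i=1}^n$ with $W_i\in\mathbb R^d$ and $b_i\in\mathbb R$. Write $\mathcal E_i=\mathcal E(\cdot;\theta_i)$, and define the *scores* $s_i(x)=W_ix+b_i$, where $W_ix$ is the inner product. The dense MoE function is
$$\mathcal D(x;\phi)=\frac{\sum_{i=1}^n e^{s_i(x)}\mathcal E_i(x)}{\sum_{i=1}^n e^{s_i(x)}}.$$

**Sparse gating.** Fix $k\le n$. Let $T(x)$ be the set of indices of the $k$ highest scores at $x$, with ties going to smaller indices. The sparse MoE function $\mathcal S(x;\phi)$ is given by the same formula with both sums restricted to $i\in T(x)$. Let $\Omega$ be the set of points at which the $n$ scores are pairwise distinct.

### 2.2 Group Action on Weight Space

As in [9], an element $(c_W,c_b,\tau)$ of $G(n)=\mathbb R^d\times\mathbb R\times \mathrm S_n$ sends $\phi$ to
$$\big(W_{\tau(i)}+c_W,\ b_{\tau(i)}+c_b,\ \theta_{\tau(i)}\big)_{i=1}^n.$$
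This reorders the two sums defining $\mathcal D$ and multiplies both by $e^{c_Wx+c_b}$, so it preserves $\mathcal D$.

## 3 Symmetries and Functional Equivalence

Let $\phi$ and $\phi'$ be models with $n$ and $n'$ experts. Primed symbols refer to $\phi'$.

### 3.1 Functional Equivalence with Dense and Sparse Gating

We state the dense theorem on an arbitrary open set, as the sparse case requires. Taking $U=\mathbb R^d$ gives [9, Theorem 4.1]; see Section 3.2 for the indexing in Assumption 2.

**Theorem 3.1 (Dense gating).** *Let $\mathcal D(\cdot;\phi)=\mathcal D(\cdot;\phi')$ on a nonempty open set $U\subseteq\mathbb R^d$. Suppose that in each of the two models:*

1. *the experts are pairwise distinct as functions on $U$;*
2. *the differences $W_i-W_j$, $i\ne j$, are pairwise distinct.*

*Then $n=n'$, and some $(c_W,c_b,\tau)\in G(n)$ satisfies, for every $i$,*
$$W_i'=W_{\tau(i)}+c_W,\qquad b_i'=b_{\tau(i)}+c_b,\qquad \mathcal E_i'=\mathcal E_{\tau(i)}\ \text{ on }U.$$

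Following [9], two functions on $\mathbb R^d$ are *strongly distinct* if they differ on a dense set. The next statement is [9, Theorem 4.2].

**Theorem 3.2 (Sparse gating).** *Let $2\le k\le\min(n,n')$ and $\mathcal S(\cdot;\phi)=\mathcal S(\cdot;\phi')$. Suppose that in each of the two models:*

1. *the experts are pairwise strongly distinct;*
2. *the consecutive differences $W_{i-1}-W_i$ are linearly independent.*

*Then $n=n'$, and some $(c_W,c_b,\tau)\in G(n)$ satisfies, for every $i$,*
$$W_i'=W_{\tau(i)}+c_W,\qquad b_i'=b_{\tau(i)}+c_b,$$
*and $\mathcal E_i'(x)=\mathcal E_{\tau(i)}(x)$ whenever $x\in\Omega$ and $\tau(i)\in T(x)$.*

The proofs are in Appendices A and B.

**Remark 3.3 (Relation to the earlier proof).** We keep several ideas from [9]: clearing denominators, separating exponentials where the experts are affine, aligning the least gating vectors in a linear order, realizing every ranking of the scores, and viewing a sparse model locally as a dense one. Lemma A.1 uses the textbook argument from constant-coefficient differential equations, and Equation (1) is the usual rule for lowest terms of a product. Score gaps are also a standard tool in the study of routing; see, for example, [7]. What is new here is Step 2 of the dense proof and the use of the gap to match experts in the sparse proof.

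### 3.2 Necessity and Scope of the Assumptions

**The indexing of the differences.** In [9], Assumption 2 of the dense theorem is printed for $i<j$ only. The proof there takes the $W_i$ to be distinct and relabels them so that $W_1\alpha<\dots<W_n\alpha$, for some $\alpha$, before comparing differences. For such a labeling the printed condition is equivalent to ours, because differences with $i<j$ and with $i>j$ have opposite signs along $\alpha$.

This reading is necessary: with an arbitrary labeling, the condition for $i<j$ does not imply the conclusion. To see this, reorder the gates of the example in [9, Appendix B]. With $d=1$ and $t=e^x$,
$$\frac{3t\cdot\frac23+1\cdot1+2t^2\cdot0}{3t+1+2t^2}=\frac1{1+t}=\frac{5t\cdot\frac35+2\cdot1+3t^2\cdot0}{5t+2+3t^2}.$$
Both models have gating vectors $(1,0,2)$, whose differences for $i<j$ are the distinct numbers $1,-1,-2$. Yet their constant experts are $(\frac23,1,0)$ and $(\frac35,1,0)$.

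**Weaker assumptions for dense gating.** Suppose that the gating vectors of each model are distinct, and label the lexicographically least one $W_1$. Beyond this, the proof in Appendix A uses only that, in each model,
$$\mathcal E_i\ne\mathcal E_1\ \text{ as functions on }U,\qquad W_i+W_j\ne W_1+W_l\qquad\text{for all }i,j,l\ge2.$$
Theorem 3.1 therefore holds under these conditions. For example, the gating vectors may be $0,1,3,5,\dots,2n-3$, and all experts but the first may coincide.

## 4 Conclusion

Functional equivalence of dense MoE models reduces to one observation: two different normalized representations of a function force one of the gates to contain vectors $0$, $q$, $w$ and $q+w$ with $q,w\neq0$. The sparse case follows because the gap between the two highest scores determines an affinely independent gate up to permutation and translation. As in [9], we do not treat Top-1 gating or the symmetries inside an individual expert.

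## References

[1] N. Bariletto, H. Nguyen, N. Ho and A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551, 2026.

[2] R. A. Jacobs, M. I. Jordan, S. J. Nowlan and G. E. Hinton. Adaptive mixtures of local experts. *Neural Computation* 3, 1991.

[3] W. Jiang and M. A. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks* 12, 1999.

[4] H. Nguyen, N. Ho and A. Rinaldo. On least square estimation in softmax gating mixture of experts. *ICML*, 2024. arXiv:2402.02952.

[5] H. Nguyen, D. Le, A. Rinaldo and N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.

[6] H. Nguyen, T. Nguyen and N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. *NeurIPS*, 2023. arXiv:2305.03288.

[7] R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.

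[8] N. Shazeer, A. Mirhoseini, K. Maziarz, A. Davis, Q. Le, G. Hinton and J. Dean. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

[9] V.-H. Tran, V.-H. Trinh, K. V. Bui and T. M. Nguyen. On linear mode connectivity of mixture-of-experts architectures. *NeurIPS*, 2025. arXiv:2509.11348.

## Appendix A: Results on Dense Gating

### A.1 A Lemma on Exponential Sums

An *exponential sum* on $U$ is a finite sum $F(x)=\sum_u F_u(x)e^{ux}$ with distinct exponents $u\in\mathbb R^d$ and piecewise affine coefficients $F_u$, which may be scalar or vector valued.

**Lemma A.1.** *If $F=0$ on $U$, then every $F_u=0$ on $U$. Hence an exponential sum determines its coefficients.*

*Proof.* Take a point $x$ near which all the $F_u$ are affine, and a direction $\alpha$ for which the numbers $\lambda_u=u\alpha$ are distinct. For small $t$,
$$0=F(x+t\alpha)=\sum_u p_u(t)e^{\lambda_ut},$$
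where $p_u(t)=e^{ux}F_u(x+t\alpha)$ is a polynomial of degree at most one. The operator $\partial_t-\mu$ sends $p\,e^{\lambda t}$ to $\big((\lambda-\mu)p+\partial_tp\big)e^{\lambda t}$, which is nonzero if $p\ne0$ and $\mu\ne\lambda$. Applying $\prod_{v\ne u}(\partial_t-\lambda_v)^2$ removes all terms with $v\neq u$ and therefore gives $p_u=0$. Thus $F_u(x)=0$. Such points $x$ are dense in $U$, and $F_u$ is continuous. ∎

Order $\mathbb R^d$ lexicographically; this order is total and invariant under translation. Let $\operatorname{supp}F$ be the set of exponents $u$ for which $F_u$ is not the zero function. For $F\neq0$, put $\operatorname{ord}F=\min\operatorname{supp}F$.

If $F$ and $H$ are nonzero exponential sums and the coefficients of $H$ are real constants, then $FH\ne0$ and
$$\operatorname{ord}(FH)=\operatorname{ord}F+\operatorname{ord}H.\tag{1}$$
Indeed, the product of the two lowest terms is nonzero, and every other product of terms has a larger exponent.

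### A.2 Proof of Theorem 3.1

We first normalize the two models and then compare lowest exponents.

**Step 1.** By Assumption 2, the gating vectors within each model are distinct. Acting by $G(n)$ and $G(n')$, we may list the least gating vector of each model first and subtract its score from all scores of that model. Then $s_1=s_1'=0$, and all elements of
$$A=\{W_2,\dots,W_n\},\qquad A'=\{W_2',\dots,W'_{n'}\}$$
are positive. Define the exponential sums
$$Z=\sum_i e^{s_i},\quad N=\sum_i e^{s_i}(\mathcal E_i-\mathcal E_1),\qquad Z'=\sum_j e^{s'_j},\quad N'=\sum_j e^{s'_j}(\mathcal E'_j-\mathcal E_1).$$
Both $N/Z$ and $N'/Z'$ equal $\mathcal D(\cdot;\phi)-\mathcal E_1$ on $U$, so $NZ'=N'Z$. Comparing coefficients at the exponent $0$ gives $\mathcal E_1'=\mathcal E_1$. Assumption 1 now yields
$$\operatorname{supp}N=A,\qquad\operatorname{supp}N'=A'.\tag{2}$$

**Step 2.** Suppose that $Z\ne Z'$, and let $w=\operatorname{ord}(Z-Z')$. The constant terms cancel, so $w\in A\cup A'$. By (2), one of $N,N'$ is nonzero, and hence both are. Let $q=\operatorname{ord}N\in A$. Since $\operatorname{ord}Z=0$, applying (1) to
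$$(N-N')\,Z=N\,(Z-Z')$$
gives
$$\operatorname{ord}(N-N')=q+w.$$
By (2), it follows that $q+w$ lies in $A$ or in $A'$, and that $A$ and $A'$ have the same elements below $q+w$. In particular, both contain $q$ and $w$. So one of the models has $0,q,w,q+w$ among its gating vectors, where possibly $q=w$. The two different pairs $(q+w,w)$ and $(q,0)$ have the same difference, contrary to Assumption 2.

Hence $Z=Z'$, and then $N=N'$. By Lemma A.1, the first equality gives $n=n'$ and, after relabeling, $W_i=W_i'$ and $b_i=b_i'$ for all $i$. The second then gives $\mathcal E_i=\mathcal E_i'$ on $U$. Undoing the normalization produces $(c_W,c_b,\tau)$. ∎

## Appendix B: Results on Sparse Gating

### B.1 Affinely Independent Gates

Assumption 2 of Theorem 3.2 says that $W_1,\dots,W_n$ are affinely independent, a property that does not depend on the labeling. It has two consequences for each model.

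**(a)** *The differences $W_i-W_j$, $i\ne j$, are pairwise distinct.* In a relation $W_i-W_j-W_l+W_p=0$ the coefficients sum to zero, so the terms must cancel formally. For $i\neq j$ this means $(i,j)=(l,p)$.

**(b)** *Every strict ranking of the scores holds on a nonempty open set.* This is because the affine map $x\mapsto\big(s_{i-1}(x)-s_i(x)\big)_{i=2}^n$ is onto $\mathbb R^{n-1}$.

Moreover, $\Omega\cap\Omega'$ is the complement of finitely many hyperplanes. It is thus open and dense, and both rankings are constant on any ball inside it.

### B.2 Proof of Theorem 3.2

Define the *gap* $m(x)$ as the highest score of $\phi$ at $x$ minus the second highest, counted with multiplicity, and define $m'$ likewise. Both functions are continuous. We show that $m=m'$, and then recover the labels and the scores from the gap.

**Step 1.** Let $x\in\Omega\cap\Omega'$, and let $U\subseteq\Omega\cap\Omega'$ be a ball around $x$. On $U$, each model is a dense mixture of its $k$ active experts. Strong distinctness and (a) supply the assumptions of Theorem 3.1. That theorem pairs the active experts so that paired experts agree on $U$ and paired scores differ by one common function. Such a pairing preserves rank. Therefore
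$$\text{for each } r\le k,\text{ the experts ranked $r$-th at $x$ in the two models agree at $x$.}\tag{3}$$
Since $k\ge2$, we also have $m(x)=m'(x)$. By continuity, $m=m'$ on $\mathbb R^d$.

**Step 2.** The set $\{m>0\}$ is the disjoint union of the cells
$$C_i=\{x: s_i(x)>s_j(x)\text{ for all }j\ne i\}.$$
The cells are open, convex, and nonempty by (b), so they are the connected components of $\{m>0\}$. The same holds for $\phi'$. Hence $n=n'$ and, after relabeling $\phi'$, we have $C_i=C_i'$ for all $i$.

**Step 3.** Fix $i\ne j$. By (b), there is a ball in $\Omega\cap\Omega'$ on which $\phi$ ranks $i$ first and $j$ second. On this ball $\phi'$ ranks $i$ first, by Step 2, and some $l\ne i$ second. So $m=m'$ gives
$$s_i-s_j=s_i'-s_l'$$
on the ball, and hence everywhere, as both sides are affine. Exchanging $i$ and $j$ gives $s_j-s_i=s'_j-s'_p$ for some $p\ne j$. Thus $W_i'-W_l'=W_p'-W_j'$, and (a) forces $l=j$.

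It follows that $s_i'-s_i$ is the same affine function $c_Wx+c_b$ for all $i$. In particular, $\Omega=\Omega'$, and the two rankings coincide on this set. Now (3) says that $\mathcal E_i'(x)=\mathcal E_i(x)$ whenever $x\in\Omega$ and $i\in T(x)$. Undoing the relabeling produces $\tau$. ∎
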